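# Cake Cutting without Cut Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Cut queries of the Robertson-Webb model can be dropped at no cost. For valuations of bounded density, replacing each Cut query by a binary search costs a factor of $\log\frac1\epsilon$. We show that this factor is unnecessary when the target is unique. More precisely, consider a condition on finitely many marks, and on the values of the intervals between them, that has at most one solution for every profile of hungry valuations. Its solution can be found, for an $\epsilon$-close profile, with $O(\log\frac1\epsilon)$ Eval queries.

For monotone Lipschitz valuations this gives connected $\epsilon$-envy-free allocations with $O(\log\frac1\epsilon)$ Eval queries for three players and $O(\log^2\frac1\epsilon)$ for five. It also gives connected $\epsilon$-equitable allocations with $O(\log\frac1\epsilon)$ Eval queries for any fixed number of players. These bounds are tight. In contrast, two-player perfect division with two cuts needs $\Theta(\log^2\frac1\epsilon)$ Eval queries. If the densities are also bounded from below, its randomized complexity is $\Theta(\log^2\frac1\epsilon/\log\log\frac1\epsilon)$.

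## 1 Introduction

In the cake cutting problem, a center divides the interval $[0,1]$ among players whose preferences it does not know. The standard way to learn these preferences is the Robertson-Webb (RW) model [RW98], which offers two queries. An Eval query asks a player for the value of a given piece. A Cut query asks her to produce a piece of a given value.

Brânzei and Nisan [BN17] proved that $\Theta(\log\frac1\epsilon)$ RW queries are necessary and sufficient for three problems: connected $\epsilon$-envy-free division among three players, $\epsilon$-perfect division between two players with two cuts, and connected $\epsilon$-equitable division between two players. The last upper bound is from [CP12]. They also formalized moving knife protocols and simulated them with $O(\log\frac1\epsilon)$ queries, for densities bounded from above and below.

The same paper introduces the weaker model $RW^-$, which has Eval queries only, and observes that binary search approximates a Cut query when the densities are bounded. Binary search turns each of the upper bounds above into $O(\log^2\frac1\epsilon)$. We study which problems must pay the second logarithm.

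Eval queries are also the usual means of access to monotone valuations that are not additive. There, the best published bounds we know for connected $\epsilon$-envy-free division are $O(\log^2\frac1\epsilon)$ for three players [DQS12] and $O(\log^3\frac1\epsilon)$ for four [HR23] and five [FHLT26, MS26]. Each is one logarithm above the best bound for additive valuations with Cut queries [BN17, MS26]. From seven players on, polynomially many queries in $1/\epsilon$ are needed even with Cut queries [MS26].

The closest work on removing nested binary searches comes from computational geometry. Kirkpatrick and Snoeyink [KS95] study fixed points of compositions of two or three piecewise-defined functions. They solve some cases in logarithmic time by prune-and-search, and show that others require squared logarithmic time; see also [GHS91].

### 1.1 Our Contribution

Our main result (Theorem 3.1) is a general criterion. A *local rule* is any condition on $d$ marks that can be checked from their positions and the values of the intervals they delimit. Suppose a local rule has at most $k$ solutions on every hungry profile. Then all its solutions on an $\epsilon$-close profile can be found with $\mathrm{poly}(n,d,k)\cdot\log\frac1\epsilon$ Eval queries, provided the valuations are Lipschitz. The rule itself need not be monotone or continuous. The theorem counts queries only, and we make no claim about running time.

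We apply the criterion to envy-free and equitable allocations, and to moving knife protocols with boundedly many executions. We prove matching lower bounds for the allocation problems, for randomized protocols and additive valuations.

Our second contribution is to determine the cost of perfect division, for which the criterion fails. In particular, the logarithmic simulation of moving knife protocols in [BN17] does not extend to $RW^-$, even for densities in $[\frac12,2]$.

| Problem | With Cut queries (additive) | Eval only, earlier upper bound | Eval only, this paper |
|---|---|---|---|
| Envy-free, connected, $n=3$ | $\Theta(L)$ [BN17] | $O(L^2)$ [DQS12] | $\Theta(L)$ |
| Envy-free, connected, $n=5$ | $O(L^2)$ [MS26] | $O(L^3)$ [FHLT26, MS26] | $\Theta(L^2)$ |
| Equitable, connected, fixed $n\ge2$ | $O(L)$ [CP12] | $O(L^2)$ by binary search | $\Theta(L)$ |
| Perfect, two cuts, $n=2$ | $\Theta(L)$ [BN17] | $O(L^2)$ by binary search | $\Theta(L^2)$ |
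| The same, densities in $[\frac12,2]$ | $O(L)$ [BN17] | $O(L^2)$ by binary search | $\Theta(L^2/\log L)$, randomized |

*Table 1.* Here $L=\log\frac1\epsilon$. The Eval-only bounds assume a constant bound $D$ on the densities; $D\ge5$ suffices for all the lower bounds shown. The Eval-only upper bounds in the first three rows hold for monotone $D$-Lipschitz valuations.

## 2 Model

There are $n$ players, and player $i$ has value $V_i(a,b)\in[0,1]$ for the interval $[a,b]$. We consider two classes of valuations.

- A valuation is *additive* if it is the integral of a nonnegative density and $V_i(0,1)=1$.
- A valuation is *monotone* if it is continuous, nondecreasing under inclusion, and $V_i(a,a)=0$ for all $a$.

A valuation is *hungry* if it is strictly increasing under inclusion. It is *$D$-bounded* if it is $D$-Lipschitz in each endpoint, where $D\ge1$ is known to the center. In the additive case this means that the density is at most $D$. A *profile* consists of one valuation per player. We call intervals of length zero empty.

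### 2.1 Fairness Notions

An allocation is a partition $(A_1,\dots,A_n)$ of the cake, and it is *connected* if each $A_i$ is an interval. It is

- *$\epsilon$-envy-free* if $V_i(A_i)\ge V_i(A_j)-\epsilon$ for all $i,j$;
- *$\epsilon$-equitable* if $|V_i(A_i)-V_j(A_j)|\le\epsilon$ for all $i,j$;
- *$\epsilon$-perfect*, for additive valuations, if $|V_i(A_j)-\frac1n|\le\epsilon$ for all $i,j$.

We omit the prefix when $\epsilon=0$.

### 2.2 Query Complexity

An $RW^-$ protocol may ask for any value $V_i(a,b)$ and may cut anywhere at the end. For additive valuations, one such query amounts to two *prefix queries* $V_i(0,y)$. A randomized protocol must succeed with probability at least $2/3$ on every input. Unless they appear in a bound, $n$ and $D$ are constants.

We use a rounding step in the style of [HR23, MS26]. A *table* on a finite set $G\supseteq\{0,1\}$ assigns values in $[0,1]$ to the intervals with endpoints in $G$. We require it to be zero on empty intervals and strictly increasing under inclusion.

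To *interpolate* a table, split each rectangle of the grid $G\times G$ along its increasing diagonal, and extend the table affinely to each triangle in $\{a\le b\}$. On each triangle the result is strictly decreasing in $a$ and strictly increasing in $b$, so it is a hungry monotone valuation. If the table is additive, this is linear interpolation of the prefix values.

Let $m=\lceil12D/\epsilon\rceil$ and $H=m^2+m$. A valuation is *rounded* if it interpolates a table on $\{0,\frac1m,\dots,1\}$ whose entries are multiples of $1/H$. We round a $D$-bounded monotone valuation $V$ by setting
$$\tilde V\left(\tfrac rm,\tfrac sm\right)=\frac{m\lfloor mV(\frac rm,\frac sm)\rfloor+(s-r)}{H}.$$
In the additive class we use this formula for $r=0$ and take differences.

In both cases $|\tilde V-V|\le(2D+4)/m\le\epsilon/2$ on every interval, and a query to $\tilde V$ costs at most four queries to $V$. Thus a connected envy-free or equitable allocation for $\tilde V$ is $\epsilon$-envy-free or $\epsilon$-equitable for $V$.

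One logarithm is always needed.

**Lemma 2.1.** *For fixed $n\ge2$, a randomized $RW^-$ protocol for connected $\epsilon$-envy-free or $\epsilon$-equitable allocations needs $\Omega(\log\frac1\epsilon)$ queries, even for identical additive $2$-bounded valuations.*

*Proof.* Let $M=\lfloor1/(4\epsilon)\rfloor$ and split $[\frac1{2n},\frac1{2n}+\frac12]$ into $M$ equal cells. Let the prefix value rise linearly from $\frac1n-\frac1{2M}$ to $\frac1n+\frac1{2M}$ on one random cell. Make it constant on the other cells, and linear on each of the two remaining parts of the cake.

The leftmost piece must have value within $\epsilon$ of $\frac1n$, so the first cut identifies the random cell. A prefix query has at most three possible answers. Hence $Q$ prefix queries succeed with probability at most $3^Q/M$. ∎

## 3 Simulation of Local Rules

**Definition.** A *local rule with $d$ marks* is a predicate of a point $x\in[0,1]^d$ and of the values $V_i(a,b)$ with $a,b\in\{0,1,x_1,\dots,x_d\}$. When the predicate holds, $x$ is a *solution* for the profile $V$.

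**Theorem 3.1.** *Fix either the additive or the monotone class. Suppose a local rule with $d$ marks has at most $k$ solutions on every hungry profile in the class. Then, for every $D$-bounded profile $V$ in the class, a deterministic $RW^-$ protocol finds all solutions for $\tilde V$ with $O(n^2d^6k^3\log\frac D\epsilon)$ queries.*

The protocol keeps a finite list of candidates and queries the quantiles of their coordinates. If too many candidates survived, some would occupy different gaps between the queried points. We could then combine the profiles supporting them into one profile with too many solutions. The idea that certificates must overlap is familiar from decision tree complexity [BI87].

For a finite set $G\supseteq\{0,1\}$, a *gap* is an open interval between consecutive points of $G$. Two points of $[0,1]^d$ *clash* if some gap contains a coordinate of each.

**Lemma 3.2.** *Let $V^0,\dots,V^k$ be hungry profiles in one of the two classes that agree on all intervals with endpoints in $G$. Suppose no two of $x^0,\dots,x^k$ clash. Let $\mathcal I_r$ consist of the intervals whose endpoints are points of $G$ or coordinates of $x^r$. Then some hungry profile in the same class agrees with $V^r$ on $\mathcal I_r$ for every $r$.*

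*Proof.* We treat each player separately. In the additive class, use the density of $V^r$ on every gap containing a coordinate of $x^r$, and that of $V^0$ on the remaining gaps. This preserves the value of each gap, so it has the required values.

In the monotone class, suppose $I\subseteq J$ with $I\in\mathcal I_r$, $J\in\mathcal I_s$ and $r\ne s$. The left endpoints of $I$ and $J$ do not lie in a common gap, and neither do the right endpoints. So there is an interval $K$ with endpoints in $G$ and $I\subseteq K\subseteq J$. Then
$$V^r(I)\le V^r(K)=V^s(K)\le V^s(J),$$
with equality throughout exactly when $I=J$. Hence the prescribed values define a strictly increasing function $w$ on $\mathcal I=\bigcup_r\mathcal I_r$.

Choose $\eta>0$ so small that $w(I)-\eta|I|$ is still nondecreasing on $\mathcal I$. Then
$$J\mapsto\eta|J|+\max\{w(I)-\eta|I|:\ I\in\mathcal I,\ I\subseteq J\}$$
extends $w$ to a table on $G$ together with all the coordinates. Interpolate this table. ∎

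*Proof (of Theorem 3.1).* Let $X_0$ be the set of points that are solutions for at least one rounded profile in the class. We first bound its size.

For each $x\in X_0$, choose such a profile. Record a grid cell containing each coordinate of $x$. Also record the profile's values on the intervals delimited by $0$, $1$ and the endpoints of these cells. There are at most $m^dH^{6nd^2}$ possible records. By the definition of interpolation, a record determines every value that the rule inspects at any point in those cells. So all points with the same record are solutions for a single profile, and there are at most $k$ of them. Therefore
$$\log|X_0|=O(nd^2\log m+\log k).$$

The protocol starts with $X=X_0$ and repeats the following round while $|X|>4k$.

1. Sort the $d|X|$ coordinates of the candidates, with multiplicity. Let $G$ consist of $0$, $1$ and every $\lceil|X|/(2dk)\rceil$-th entry.
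2. Query $\tilde V$ on all intervals with endpoints in $G$.
3. Keep the candidates that are solutions for some rounded profile in the class consistent with these answers.

No solution for $\tilde V$ is discarded. Since $|G|\le2d^2k+2$, a round uses $O(nd^4k^2)$ queries.

Each gap contains fewer than $|X|/(2dk)$ entries, so a candidate clashes with at most $|X|/(2k)$ others. Take a maximal family of survivors no two of which clash. It has at most $k$ members, since otherwise Lemma 3.2 gives a hungry profile with $k+1$ solutions. Every other survivor clashes with one of its members. Hence at most $k+|X|/2\le\frac34|X|$ candidates survive.

After $O(\log|X_0|)$ rounds at most $4k$ candidates remain. The protocol checks each with $O(nd^2)$ queries. ∎

The hypothesis concerns all hungry profiles, including those built by Lemma 3.2. The proof would not work under a promise about the input profile alone.

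## 4 Envy-Free Allocations

Envy-free allocations are usually far from unique. For three players, however, two equations single one out.

**Theorem 4.1.** *For three players with monotone $D$-bounded valuations, a connected $\epsilon$-envy-free allocation can be computed deterministically with $O(\log\frac D\epsilon)$ Eval queries.*

*Proof.* Consider a hungry profile. For $0\le a\le b\le1$, define
$$g_1(a,b)=\operatorname{median}_i\big(V_i(0,a)-V_i(b,1)\big),$$
$$g_2(a,b)=\max_i\big(V_i(a,b)-\max\{V_i(0,a),V_i(b,1)\}\big).$$
The rule is $g_1=g_2=0$.

*There is at most one solution.* The function $g_1$ is strictly increasing in both variables. The function $g_2$ is strictly decreasing in $a$ and strictly increasing in $b$. Two distinct points can be ordered so that $b\le b'$, with $a<a'$ if $b=b'$. If $a\le a'$ then $g_1$ differs at the two points, and otherwise $g_2$ does.

*There is a solution.* Let $a_0$ satisfy $g_1(a_0,a_0)=0$. For $a\le a_0$ we have $g_1(a,a)\le0\le g_1(a,1)$. So there is a unique $b(a)$ with $g_1(a,b(a))=0$, and it depends continuously on $a$. This curve joins $(0,1)$, where $g_2>0$, to $(a_0,a_0)$, where $g_2<0$.

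*The solution is envy-free.* Give $[a,b]$ to a player attaining the maximum in $g_2$. Each of the other two players has an outer piece among her favorites. Since the median is zero, the larger of their two differences $V_i(0,a)-V_i(b,1)$ is nonnegative and the smaller is nonpositive. Give them the left and the right piece, respectively.

Now apply Theorem 3.1. ∎

This is tight by Lemma 2.1. For five players we use the anchored divisions of Filos-Ratsikas, Hollender, Latifian and Tyrovolas [FHLT26], which build on the leaving-player theorem of Meunier and Su [MeS19]. The construction, with its existence and uniqueness properties, is theirs. They spend $O(\log^2\frac1\epsilon)$ queries on each position of the anchor, and Theorem 3.1 reduces this to $O(\log\frac1\epsilon)$. Appendix A gives a full proof.

**Theorem 4.2.** *For five players with monotone $D$-bounded valuations, a connected $\epsilon$-envy-free allocation can be computed deterministically with $O(\log^2\frac D\epsilon)$ Eval queries.*

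This bound is tight as well.

**Theorem 4.3.** *For fixed $n\ge4$, a randomized $RW^-$ protocol for connected $\epsilon$-envy-free allocations needs $\Omega(\log^2\frac1\epsilon)$ queries, even for additive $n$-bounded valuations.*

The construction hides a number $\theta$ that can be read off from any envy-free allocation. The valuations depend on $\theta$ only inside small secret cells. A protocol must inspect logarithmically many of these cells, and finding each one takes a separate binary search. The proof is in Appendix B.

## 5 Perfect Allocations

Austin's moving knife procedure [Aus82] finds a perfect allocation for two players, giving an interval $[a,b]$ to one and its complement to the other. With Cut queries, an $\epsilon$-perfect allocation of this form costs $O(\log\frac1\epsilon)$ queries [BN17].

**Theorem 5.1.** *Fix $D\ge2$. For two players with additive $D$-bounded valuations, computing an $\epsilon$-perfect allocation with two cuts has deterministic and randomized $RW^-$ complexity $\Theta(\log^2\frac1\epsilon)$.*

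For the upper bound, run the protocol of [BN17] on $\tilde V$ with error $\epsilon/2$. A binary search over the grid answers each Cut query exactly.

The lower bound is proved in Appendix B. For deterministic protocols it is close in spirit to the geometric lower bounds of [GHS91, KS95]. It uses long intervals of zero value, and excluding such intervals changes the answer.

**Theorem 5.2.** *Fix $D\ge2$. For two additive players with densities in $[1/D,D]$, computing an $\epsilon$-perfect allocation with two cuts has randomized $RW^-$ complexity*
$$\Theta\left(\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\right).$$

The upper bound rests on the fact that a Cut query at a random value can be answered faster than by binary search. Both bounds are proved in Appendix C.

## 6 Equitable Allocations

**Theorem 6.1.** *For $n\ge2$ players with monotone $D$-bounded valuations, a connected $\epsilon$-equitable allocation, in any prescribed order of the players, can be computed deterministically with $\mathrm{poly}(n)\cdot\log\frac D\epsilon$ Eval queries.*

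*Proof.* Number the players in the prescribed order. The rule asks for $0=x_0\le x_1\le\dots\le x_n=1$ with all the values $V_i(x_{i-1},x_i)$ equal. Existence and uniqueness are known for hungry additive players [CDP13, BN17]. We check them for hungry monotone players.

Suppose $x\ne y$ are solutions, and let $s_j=\operatorname{sign}(y_j-x_j)$. The sequence $s$ starts and ends at zero and is not constant. So $s_{i-1}<s_i$ for some $i$, and $s_{j-1}>s_j$ for some $j$. Passing from $x$ to $y$, piece $i$ strictly grows and piece $j$ strictly shrinks under inclusion. The common value would both increase and decrease, a contradiction.

For existence, take $c\in[0,1]$. Define $x_1(c),\dots,x_{n-1}(c)$ successively by $V_i(x_{i-1},x_i)=c$, setting $x_i=1$ when this is impossible. These points are continuous in $c$. The function $V_n(x_{n-1}(c),1)-c$ is positive at $0$ and nonpositive at $1$, so it vanishes at some $c>0$. There $x_{n-1}(c)<1$, so all $n$ pieces have value $c$.

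Now apply Theorem 3.1 with $d=n-1$ and $k=1$. ∎

By Lemma 2.1, the dependence on $\epsilon$ is optimal.

## 7 Moving Knife Protocols

In the formalism of [BN17], each step of a protocol is a query or a moving knife step. A moving knife step has a constant number of devices, whose values at any given time are determined by a constant number of Cut and Eval queries. Some devices are triggers. The step may stop at any zero of a trigger that changes sign between the start and end times. A protocol can therefore have several *executions* on one profile.

**Corollary 7.1.** *Consider a moving knife protocol with a bounded number of steps. Suppose that on every hungry additive profile it has at least one and at most $k$ executions, each returning an envy-free (or equitable, or perfect) allocation with at most $C$ cuts. Here $k$ and $C$ are constants. Then, for additive $D$-bounded valuations, an $\epsilon$-envy-free (or $\epsilon$-equitable, or $\epsilon$-perfect) allocation with at most $C$ cuts can be computed with $O(\log\frac1\epsilon)$ Eval queries.*

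*Proof.* Encode an execution by listing its stopping times and all points that occur in its queries. For a moving knife step, include the queries at the start, end and stopping times. Pad the list with zeros to a constant length.

On a hungry profile, an answer to a Cut query is verified by evaluating it. So being the list of an execution is a local rule with at most $k$ solutions. Theorem 3.1, with error $\epsilon/(C+1)$, yields an execution on $\tilde V$. Each piece of its output has the same value under $V$ and $\tilde V$ up to $\epsilon/2$. ∎

Together with Theorem 5.1, this shows that no such protocol finds a perfect allocation for two players with two cuts. Austin's procedure can have arbitrarily many valid stopping times, and no bounded protocol in this formalism avoids that ambiguity.

## 8 Discussion

The protocol of Theorem 3.1 maintains a very large list of candidates. It would be useful to know which rules admit an implementation in time polynomial in $\log\frac1\epsilon$.

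For perfect division with densities bounded on both sides, the deterministic complexity lies between the bounds of Theorems 5.2 and 5.1, and we have not determined it. Both lower bounds use the restriction to two cuts. We do not know whether a larger constant number of cuts removes the second logarithm.

## References

- [Aus82] A. K. Austin. Sharing a cake. *Mathematical Gazette*, 1982.
- [BI87] M. Blum and R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.
- [BN17] S. Brânzei and N. Nisan. The query complexity of cake cutting. arXiv:1705.02946; *NeurIPS*, 2022.
- [CDP13] K. Cechlárová, J. Doboš and E. Pillárová. On the existence of equitable cake divisions. *Information Sciences*, 2013.
- [CP12] K. Cechlárová and E. Pillárová. On the computability of equitable divisions. *Discrete Optimization*, 2012.
- [DQS12] X. Deng, Q. Qi and A. Saberi. Algorithmic solutions for envy-free cake cutting. *Operations Research*, 2012.
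- [FHLT26] A. Filos-Ratsikas, A. Hollender, M. Latifian and G. Tyrovolas. Envy-free cake-cutting for five agents. arXiv:2611.33149.
- [GHS91] L. Guibas, J. Hershberger and J. Snoeyink. Compact interval trees: a data structure for convex hulls. *International Journal of Computational Geometry and Applications*, 1991.
- [HR23] A. Hollender and A. Rubinstein. Envy-free cake-cutting for four agents. arXiv:2311.02075.
- [KS95] D. Kirkpatrick and J. Snoeyink. Tentative prune-and-search for computing fixed-points with applications to geometric computation. *Fundamenta Informaticae*, 1995.
- [MeS19] F. Meunier and F. E. Su. Multilabeled versions of Sperner's and Fan's lemmas and applications. *SIAM Journal on Applied Algebra and Geometry*, 2019.
- [MS26] S. Mackenzie and M. Suzuki. Nearly settling the complexity of connected $\varepsilon$-envy-free cake cutting. arXiv:2611.20890.
- [RW98] J. Robertson and W. Webb. *Cake-Cutting Algorithms: Be Fair If You Can*. A K Peters, 1998.
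- [Str08] W. Stromquist. Envy-free cake divisions cannot be found by finite protocols. *Electronic Journal of Combinatorics*, 2008.

## A Envy-Free Allocations: Upper Bound

Following [FHLT26], fix an *anchor* $t\in[0,1)$. Consider marks $0\le x_1\le x_2\le t\le x_3\le x_4\le1$ and the pieces
$$P_1=[0,x_1],\quad P_2=[x_2,t],\quad P_3=[t,x_3],\quad P_4=[x_4,1].$$
A *favorite* of a player is a best piece for her among these four. The local rule $\mathcal R_t$ has $t$ as a fifth mark, and requires that

1. $x_1=x_2$ or $x_3=x_4$, and
2. every nonempty set $J$ of these pieces contains a favorite of at least $|J|+1$ players.

**Lemma A.1** ([FHLT26]). *The rule $\mathcal R_t$ has exactly one solution on every hungry monotone profile of five players.*

*Proof.* Given two distinct solutions, let $s_j$ be the sign of the change in the length of $P_j$ from the first to the second. By condition 1, the signs are neither all positive nor all negative. They are not all zero either. So the set $J$ of pieces with the largest sign is a nonempty proper subset.

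For each player, the quantity $\max_{P\in J}V_i(P)-\max_{P\notin J}V_i(P)$ strictly increases. It is nonnegative for at least $|J|+1$ players in the first solution. Hence at most $4-|J|$ players have a favorite outside $J$ in the second. This contradicts condition 2 for the complement of $J$.

For $t=0$, four empty pieces form a solution. For $t>0$, map each $\mu$ in the probability simplex of $\mathbb R^4$ to the vector of lengths
$$\frac{\mu}{\max\{(\mu_1+\mu_2)/t,\ (\mu_3+\mu_4)/(1-t)\}},$$
which satisfies condition 1. Let $W(\mu)$ be the set of averages, over the five players, of probability vectors supported on their favorites.

Kakutani's theorem, applied to $(\mu,w)\mapsto\arg\min_{\mu'}\langle\mu',w\rangle\times W(\mu)$, gives $w\in W(\mu)$ with $\mu$ supported on the smallest coordinates of $w$. If some $w_j$ exceeded the minimum, then $P_j$ would be empty. It would then be nobody's favorite, forcing $w_j=0$. So $w$ is uniform.

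A nonempty set $J$ therefore receives total weight $\frac54|J|>|J|$ from the players, each of whom contributes at most $1$. This gives condition 2. ∎

*Proof (of Theorem 4.2).* We work with $\tilde V$. At the solution of $\mathcal R_t$, let $S=[x_3,x_4]$ and
$$\phi(t)=\max_i\big(\tilde V_i(S)-\max_j\tilde V_i(P_j)\big).$$
By Theorem 3.1, the solution and $\phi(t)$ can be computed with $O(\log m)$ queries.

Suppose $\phi(t)=0$ with $0<t<1$. Some $P_j$ is nonempty, so $S$ is nonempty, and therefore $x_1=x_2$. Thus $S,P_1,\dots,P_4$ partition the cake. Give $S$ to a player attaining the maximum. By condition 2 and Hall's theorem, the other four players can receive favorites, and none of them envies $S$. So it suffices to find a zero of $\phi$.

Clearly $\phi(0)>0$. Let $t_1=1-\frac1{3H}$. A rounded valuation satisfies $\frac mH|I|\le\tilde V_i(I)\le m|I|$. If $x_1=x_2$ at $t_1$, then $P_1$ or $P_2$ has length above $\frac13$, and every player strictly prefers it to $P_3$. This violates condition 2. Hence $S$ is empty and $\phi(t_1)<0$.

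Consider the pairs $(t,x)$ for which $t\le t_1$, $x$ solves $\mathcal R_t$, and $\phi(t)\ge0$. They form a finite union of polytopes in $\mathbb R^5$. To see this, fix the interpolation triangle of each piece and the weak comparisons witnessing the conditions. All constraints then become linear, with integer coefficients of size $m^{O(1)}$. The same holds with $\phi(t)\le0$.

By Cramer's rule, the sets $\{\phi\ge0\}$ and $\{\phi\le0\}$ in $[0,t_1]$ are therefore finite unions of closed intervals. Their endpoints have denominators at most some known $\Delta=m^{O(1)}$, which we take to be at least $3H$.

Run binary search on the fractions in $[0,t_1]$ with denominator at most $\Delta$. After $O(\log m)$ evaluations, it finds either a zero or consecutive fractions $t<t'$ with $\phi(t)>0>\phi(t')$. The second outcome is impossible: one of the closed intervals above contains the midpoint of $t$ and $t'$, and hence contains both. ∎

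The same proof covers four players if $P_4$ is omitted and $x_4=1$.

## B Lower Bounds for Densities Bounded from Above

### B.1 Two Staircases

Let $K=3^h$ with $h\ge3$, and let $U=2K-1$. Divide $[0,1]$ into $K$ equal *blocks*, and each block into $K$ equal *cells*. We define continuous nondecreasing functions $p,q:[0,1]\to[0,U]$. Their values at the successive block boundaries are
$$p:\ 0,2,4,\dots,2K-2,U,\qquad q:\ 0,1,3,\dots,2K-3,U.$$
In each block, each function rises linearly on one *secret cell* and is constant on both sides of it. The $2K$ secret cells are independent and uniformly random.

Independently, choose $\theta$ uniformly from $\{2,4,\dots,2K-2\}$. Let $\sigma(u)$ be $u-\theta$ truncated to $[-1,1]$. Define $f,g$ on $[0,U]$ to be linear between integers, with
$$g-f=\sigma,\qquad f(u)=u\ \text{ for even }u,\qquad g(u)=u\ \text{ for odd }u.$$
Both are nondecreasing with slope at most $2$. Their end values do not depend on $\theta$:
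$$f(0)=0,\quad f(U)=U-1,\quad g(0)=-1,\quad g(U)=U.$$
A *probe* at $z$ returns either $(p(z),f(p(z)))$ or $(q(z),g(q(z)))$, as the algorithm chooses.

**Lemma B.1.** *An algorithm making $Q\le h(h-2)-2$ probes identifies $\theta$ with probability less than $1/3$.*

*Proof.* We may assume that the algorithm is deterministic. Assign each probe to a cell containing it. Tell the algorithm whether that cell is left of, right of, or equal to the secret cell of the probed function in that block. In the last case, say that the secret cell is *opened*, and also reveal $\sigma$ at the integer interior to the range of that cell, if there is one. This information determines the answer to the probe.

Put $r=h-2$. For fixed $\theta$ there are at most $3^Q$ transcripts. A transcript that opens at least $r$ secret cells has probability at most $K^{-r}$. So at least $r$ cells are opened with probability at most $3^QK^{-r}\le\frac19$.

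For fixed secret cells, the algorithm is a ternary decision tree for $\theta$ that branches only when a new cell is opened. So it is correct, after fewer than $r$ openings, for at most $3^r$ values of $\theta$. Its success probability is at most $\frac19+\frac{3^r}{K-1}<\frac13$. ∎

Both constructions below use $\lambda=2^{-n-5}K^{-2}$, and we describe valuations before normalization. They have three properties.

- **(a)** The total values are known, and a prefix query can be answered with at most one probe.
- **(b)** The prefix values are linear on the cells of a known uniform grid of size $O(K^2)$, obtained by halving the cells above. At grid points they are fractions with a common denominator $K^{O(1)}$.
- **(c)** In every exactly fair allocation, the second cut is the point where the copy of $q$ equals $\theta$.

These properties imply the lower bound. Given an $\epsilon$-fair allocation, fix the assignment of its pieces and a grid cell containing each cut. The least error achievable with these choices is the value of a linear program. This program has constant dimension and integer coefficients of size $K^{O(1)}$. Its value is therefore either zero or at least $K^{-c}$, for a constant $c$.

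If $\epsilon<K^{-c}$, the chosen grid cells thus contain the cuts of an exactly fair allocation. By (c), the cell of the second cut lies in the block where $q$ passes through $\theta$, and this block determines $\theta$. Taking the largest $h$ with $\epsilon<K^{-c}$, Lemma B.1 gives $\Omega(\log^2\frac1\epsilon)$ queries.

Properties (a) and (b) will be immediate from the definitions, so we prove (c).

### B.2 Perfect Allocations

*Proof (of the lower bound in Theorem 5.1).* Both players have value $1$, spread uniformly, on each of the first and third quarters of the cake. Identify each other quarter with $[0,1]$. Player 1 has cumulative values $\lambda p$ on the second quarter and $\lambda q$ on the fourth. Player 2 has $\lambda f\circ p$ and $\lambda(g\circ q+1)$. Both totals are $2+2\lambda U$, and the normalized densities are at most $2$.

Suppose $[a,b]$ is worth exactly half to player 1. Then her prefix values at $a$ and $b$ are $s$ and $s+1+\lambda U$, for some $s\in[0,1+\lambda U]$. Put $u=\max\{0,(s-1)/\lambda\}$. Player 2's prefix value exceeds player 1's by $\lambda(f(u)-u)$ at $a$, and by $\lambda(g(u)-u)$ at $b$. So their values for $[a,b]$ differ by $\lambda\sigma(u)$. A perfect allocation must have $u=\theta$, which proves (c). ∎

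### B.3 Envy-Free Allocations

Each player will care mainly about two regions, and these pairs form a cycle, as in the rigid measure systems of [Str08]. The cycle does not follow the order of the regions on the cake, a device also used in [MS26].

*Proof (of Theorem 4.3).* Split the cake into $2n-1$ equal segments $C_1,Z_1,C_2,\dots,Z_{n-1},C_n$. Call the $C_j$ *cores*, and identify each $Z_j$ with $[0,1]$. Let $\nu$ be the cyclic permutation
$$\nu(1)=2,\qquad\nu(2)=n,\qquad\nu(3)=1,\qquad\nu(j)=j-1\quad(j\ge4).$$

Player $j$ has value $1$, spread uniformly, on each of $C_j$ and $C_{\nu(j)}$. The only other values are given below, in units of $\lambda$. The entries for $Z_j$ are cumulative values, and each bonus is spread uniformly over the middle third of its core.

| Player | $Z_1$ | $Z_2$ | $Z_3$ | Bonus |
|---|---|---|---|---|
| 1 | $p/2$ | $q$ | $0$ | $U/2$ on $C_1$ |
| 2 | $f\circ p$ | $g\circ q+1$ | $0$ | $U$ on $C_n$ |
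| 3 | $0$ | $g\circ q+1$ | $f\circ p$ | $U$ on $C_1$ |
| 4 | $0$ | $q$ | $p/2$ | $U/2$ on $C_4$ |

These extra values total at most $\delta=3U\lambda\le2^{-n-2}$ for each player. The normalized densities are at most $n$. Fix a connected envy-free allocation.

*The assignment.* Some core contains no cut, and so lies inside one piece. Suppose a piece contains a fraction at least $1-\gamma$ of a core. Consider a player who values that core but does not own that piece. Since she has no envy, her own piece contains a fraction at least $1-2\gamma-\delta$ of her other core. Continue with the other player who values the latter core.

Starting from $\gamma=0$ and going once around the cycle, all fractions stay at least $1-(2^n-1)\delta>\frac34$. Hence the $j$-th piece from the left, $P_j$, contains the middle half of $C_j$. Moreover, either every player $j$ owns $P_j$, or every player $j$ owns $P_{\nu(j)}$.

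*The envy inequalities.* Let $\lambda a_j$ be the fraction of $C_j$ to the right of cut $j$, with $a_n=0$. Let $\lambda b_j$ be the fraction of $C_{j+1}$ to the left of cut $j$. Let $u,v,w$ be the values of $p,q,p$ at cuts $1,2,3$, in $Z_1,Z_2,Z_3$ respectively. The value at cut $j$ is taken to be $0$ when $a_j>0$, and $U$ when $b_j>0$. Note that $a_jb_j=0$.

Writing $e_j=(V_j(P_j)-V_j(P_{\nu(j)}))/\lambda$, we obtain
$$\begin{aligned}
e_1&=u-v+2(b_1-a_1)+a_2,\\
e_2&=g(v)-f(u)-a_2-b_1+b_{n-1},\\
e_3&=f(w)-g(v)-a_3-b_2+a_1,\\
e_4&=v-w+2(a_3-b_3)+b_2-a_4,\\
e_j&=2(a_{j-1}-b_{j-1})+b_{j-2}-a_j\qquad(j\ge5).
\end{aligned}$$
According to the assignment, either all $e_j\ge0$ or all $e_j\le0$. We show that $\sigma(v)=0$ in both cases.

*Case 1: all $e_j\ge0$.*

- Suppose $\sigma(v)<0$. Then $v<U$, so $b_2=0$. The inequality for $e_4$ forces $b_3=0$, and those for $e_5,\dots,e_n$ successively force $b_4=\dots=b_{n-1}=0$. Also $u\ge v$, since otherwise $a_2=b_1=0$ and $e_1<0$. Thus $e_2\le\sigma(v)<0$, a contradiction.
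- Suppose $\sigma(v)>0$. Then $v>0$, so $a_2=0$, and the inequality for $e_1$ forces $a_1=0$. Also $w\le v$, since otherwise $a_3=b_2=0$ and $e_4<0$. Thus $e_3\le-\sigma(v)<0$, a contradiction.

*Case 2: all $e_j\le0$.* Starting from $a_n=0$, the inequalities for $e_n,\dots,e_5$ force $a_j=0$ for all $j\ge4$.

- Suppose $\sigma(v)<0$, so that $b_2=0$. The inequality for $e_4$ forces $a_3=0$. Also $w\ge v$, since otherwise $b_3=0$ and $e_4>0$. Thus $e_3\ge-\sigma(v)>0$, a contradiction.
- Suppose $\sigma(v)>0$, so that $a_2=0$. The inequality for $e_1$ forces $b_1=0$. Also $u\le v$, since otherwise $a_1=0$ and $e_1>0$. Thus $e_2\ge\sigma(v)>0$, a contradiction.

Therefore $v=\theta$, which proves (c). ∎

## C Perfect Allocations with Densities Bounded on Both Sides

### C.1 Upper Bound

Let $F(z)=V_1(0,z)$, and assume all densities lie in $[1/D,D]$. The next lemma analyzes a form of interpolation search by a standard martingale estimate.

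**Lemma C.1.** *Let $z$ be a random point of a known interval $I$, with probability density $O(1/|I|)$. Given $F(z)$, one can locate $z$ to within $\eta$ using an expected $O(\log\frac1\eta/\log\log\frac1\eta)$ Eval queries.*

*Proof.* Let $B=\lceil\log^{1/4}\frac1\eta\rceil$. Recursively divide $I$ into $B$ equal parts, to depth $\lceil\log_B\frac1\eta\rceil$. We descend this tree towards $z$, always knowing $F$ at the endpoints of the current node.

Call a node $J$ *flat* if, at each of its division points, $F$ differs from its chord over $J$ by at most $V_1(J)/B$. If $J$ is flat, the chord and $F(z)$ leave at most four possible children. We test these children first. If none contains $z$, we query all division points. A flat node costs $O(1)$ queries, and any other node costs $O(B)$.

Let $d_j$ be the function equal, on each node of depth $j$, to the average density on that node. The differences $d_{j+1}-d_j$ are orthogonal, so
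$$\sum_j\int_I(d_{j+1}-d_j)^2\le D^2|I|.$$
On a non-flat node $J$ of depth $j$ we have $\int_J|d_{j+1}-d_j|\ge V_1(J)/B\ge|J|/(DB)$. By Cauchy-Schwarz, this node contributes at least $|J|/(DB)^2$ to the sum.

So the non-flat nodes have total length at most $D^4B^2|I|$, and $z$ lies in $O(B^2)$ of them in expectation. The expected cost is $O(\log_B\frac1\eta+B^3)$. ∎

*Proof (of the upper bound in Theorem 5.2).* For $u\in[0,\frac12]$, put
$$a(u)=F^{-1}(u),\qquad b(u)=F^{-1}(u+\tfrac12),\qquad\psi(u)=V_2(a(u),b(u))-\tfrac12.$$
The function $\psi$ is $2D^2$-Lipschitz, and $\psi(0)=-\psi(\frac12)$.

To *test* $u$, locate $a(u)$ and $b(u)$ to within $\eta=\epsilon/(8D)$ and evaluate the resulting interval. If it is $\epsilon$-perfect, stop. Otherwise $|\psi(u)|>3\epsilon/4$, and we know the sign of $\psi(u)$.

First test $0$ and $\frac12$ using ordinary binary search. Then maintain tested points $\alpha<\beta$ with opposite signs. In each round, test a uniformly random $u$ in the middle third of $[\alpha,\beta]$, and let it replace the endpoint with the same sign. Until we stop we have $\beta-\alpha=\Omega(\epsilon)$, so there are $O(\log\frac1\epsilon)$ rounds.

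The tests at $\alpha$ and $\beta$ give known intervals of length $O(\beta-\alpha)$ containing $a(u)$ and $b(u)$. Each of these two points has probability density $O(1/(\beta-\alpha))$. So Lemma C.1 bounds the expected cost of each round. Markov's inequality converts the expected total into a worst-case bound with success probability $2/3$. ∎

### C.2 Lower Bound

We can no longer confine the information about $\theta$ to secret cells. Instead we mask it with random numbers, so that it is revealed only by two queries whose answers nearly coincide.

*Proof (of the lower bound in Theorem 5.2).* Let $h$ be the largest even integer such that $N=2^h$ satisfies $\epsilon\le N^{-4}$. We assume that $h$ is large, and put $\ell=N^{-1/2}$.

*The instance.* Let $p$ and $q$ be independent copies of the random function
$$z\mapsto z+\frac1{8h}\sum_{j=1}^h\ \sum_{0<i<2^j}\xi_{ij}\max\{0,\ 2^{-j}-|z-i2^{-j}|\},$$
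where the $\xi_{ij}$ are independent and uniform on $[-1,1]$. These functions fix $0$ and $1$, and have slopes in $[\frac34,\frac54]$.

Choose $\theta$ uniformly among the multiples of $\ell$ in $(0,1)$. Let $\sigma(u)$ be $N(u-\theta)$ truncated to $[-1,1]$.

Call the multiples of $1/N$ *nodes*. Define $W,W'$ on $[0,1]$ to be linear between nodes, with $W(0)=W'(1)=0$ and $W(1)=W'(0)=-1$. At each interior node $y$, choose $W(y)$ independently and uniformly from $\{1,\dots,N^2\}$. Let $W'(y)$ be the member of this set congruent to $W(y)+\sigma(y)$ modulo $N^2$. With probability at least $1-1/N$ there is no wraparound, and then $W'-W=\sigma$ everywhere.

Let $E(s)=W(s)$ on $[0,1]$ and $E(s)=W'(s-1)$ on $[1,2]$. This function is $2N^3$-Lipschitz. Before normalization, player 1's prefix value at $z$ is
$$s(z)=\begin{cases}p(2z),&z\le\frac12,\\1+q(2z-1),&z\ge\frac12,\end{cases}$$
and player 2's is $s(z)+E(s(z))/(8N^3)$. Both totals are $2$, and the normalized densities lie in $[\frac12,2]$.

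Suppose there is no wraparound and $[a,b]$ is $\epsilon$-perfect. With $u=\min\{s(a),1\}$, we have
$$|s(a)-u|\le2\epsilon,\qquad|s(b)-1-u|\le4\epsilon,\qquad|E(s(b))-E(s(a))|\le32\epsilon N^3.$$
Thus $|\sigma(u)|=|E(1+u)-E(u)|\le44\epsilon N^3<1$, and so $|u-\theta|<1/N$. One further query, at $a$, identifies $\theta$.

A *$p$-probe* at $z$ returns its *value* $p(z)$, together with $W$ at two adjacent nodes enclosing that value. A *$q$-probe* does the same with $q$ and $W'$. One probe answers a prefix query. It therefore suffices to consider a deterministic algorithm that tries to identify $\theta$ with $Q\le h^2$ probes. We regard the positions $0$ and $1$ as *initial* probes of both types, which reveal nothing.

*Probes cannot be aimed precisely.* Consider a probe at $z$, at distance $\rho\ge2/N$ from the nearest earlier probe of its type. Choose $j\le h$ with $\rho/4<2^{-j}\le\rho/2$, and let $i2^{-j}$ be a nearest multiple of $2^{-j}$ to $z$. The corresponding tent function exceeds $\rho/8$ at $z$ and vanishes at all earlier probes of this type.

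The coefficient $\xi_{ij}$ has therefore not influenced the history. Given the history and all other random choices, the new value is uniform on an interval of length at least $\rho/(32h)$. So with probability $1-O(Qh^{-5})$ it is at distance at least $\rho h^{-6}$ from every earlier value of the other type. Call the run *good* if this holds for all such probes. A run is good with probability $1-O(1/h)$.

A *mixed pair* consists of one probe of each type, and its *width* is the distance between their values. In a good run, take a mixed pair of width at most $\omega$, where $\omega\ge2/N$, whose later probe is not initial. That probe has $\rho\le h^6\omega$, whether or not $\rho\ge2/N$. Replacing it by the nearest earlier probe of its type gives an earlier mixed pair of width at most $h^7\omega$.

*Exposing a node is expensive.* An interior node $y$ is *exposed* if both $W(y)$ and $W'(y)$ have been returned. This requires a mixed pair with both values within $1/N$ of $y$. Let $T$ be the largest integer with $5h^{7T}/N<\ell/2$, so that $T=\Theta(h/\log h)$.

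Suppose the run is good and $y\in[\ell,1-\ell]$ is exposed. Starting from its mixed pair, apply the replacement repeatedly. After $i$ replacements, both values are within $5h^{7i}/N$ of $y$. So no initial probe is reached during the first $T$ replacements. The probes replaced are distinct, and hence at least $T$ probes have values at distance less than $\ell/2$ from $y$.

Call the intervals $[j\ell,(j+1)\ell)$ *blocks*, and suppose $r$ blocks contain exposed nodes. Discard the first and last blocks of $[0,1)$, and keep every second block among those that remain. This leaves at least $(r-2)/2$ exposed nodes with disjoint neighborhoods. So in a good run, $r\le2Q/T+2$.

*Many blocks are needed.* At each interior node, whichever of $W(y)$ and $W'(y)$ is returned first can be sampled uniformly, independently of $\theta$. Returning the second requires only $\sigma(y)$. One three-way comparison of $\theta$ with $j\ell$ determines $\sigma$ at all nodes of block $j$.

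Thus, once $p$, $q$ and the uniform samples are fixed, the algorithm is a ternary decision tree for $\theta$. It branches once for each block containing an exposed node. The probability that it is correct and $r\le h/4$ is at most
$$\frac{3^{h/4}}{2^{h/2}-1}=o(1).$$

If $Q\le hT/10$, then every good run has $r\le h/4$, so the algorithm succeeds with probability $o(1)$. Hence $\Omega(h^2/\log h)$ queries are needed, and $h=\Theta(\log\frac1\epsilon)$. ∎
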